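\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NLU}{\mathcal{NLU}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oM}{\overline{M}}

\title{Distributed Estimation with Imperfect Communication:\\ A Short Proof of Consistency for Algorithm $\NLU$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main convergence theorem of Kar, Moura, and Ramanan for $\NLU$, a mixed time-scale \emph{consensus+innovations} estimator for nonlinear observation models over random, quantized links. The theorem asserts almost sure and mean-square convergence of the transformed state at every sensor, and hence consistency of the estimates. We center the state at its own expectation. The expectation obeys scalar recursions in the eigenbasis of the mean Laplacian. The centered state obeys one second-moment inequality, which accounts for all the noise and yields both modes of convergence. The only limit theorem for random processes that we use is the convergence of nonnegative supermartingales. The proof also needs less than the original: second moments suffice, and the decay exponents of the two weight sequences may be arbitrarily close.
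\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The paper concerns a network of sensors that estimates a static parameter which no sensor can identify alone. In a \emph{consensus+innovations} algorithm, each sensor moves its state, in a single update, toward the states of its neighbors and toward its latest observation. Kar, Moura, and Ramanan~\cite{KMR} proposed three such algorithms for networks with failing links and quantized messages. Two of them, $\mathcal{LU}$ and $\mathcal{NU}$, have one time scale and are covered by classical stochastic approximation. Our subject is the third, $\NLU$, which applies to general separably estimable models. Its convergence \cite[Theorems~21 and~22]{KMR} is the result for which that paper builds a new method.

Two features put $\NLU$ outside the classical theory. Its consensus weight $\beta(i)$ decays more slowly than its innovation weight $\alpha(i)$. Its innovations are also biased, since each sensor is pulled toward its local mean while the target is the network average of these means. The proof in \cite[Section~IV-C and Appendices~C--F]{KMR} introduces the sources of randomness one at a time:
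\begin{enumerate}
\item a process with observation noise only is compared pathwise with its network average, using the Borel--Cantelli lemma and a moment of order greater than two;
\item quantization is added, using limit theorems for weighted sums of independent vectors;
\item link failures are added, using truncation and a time-dependent Lyapunov function.
\end{enumerate}
Each stage also has its own mean-square argument, and the stages rely on integral estimates for power-law weights.

\textbf{Approach.} The recursion is affine, so its bias is carried entirely by the expected state. That is a deterministic sequence, and it diagonalizes. Once it is subtracted, what remains is a contraction driven by a martingale difference, and there is no reason to tell the three noises apart. Connectivity and the condition $\alpha(i)/\beta(i)\to0$ are needed only for the deterministic part. None of the three stages above is required.

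\textbf{Relation to the literature.} Later mixed time-scale estimators for linear models~\cite{KM,KMP} assume unquantized messages. Their analyses keep the higher moment and a moment-dependent gap between the decay exponents. Two step sizes are also used against link noise in distributed optimization~\cite{SN,RTM}. The general two time-scale theorem of Vidyasagar~\cite{Vid} has a martingale proof, but requires the step-weighted bias to be summable. With the network average and the disagreement as slow and fast variables, this quantity is of order $\alpha(i)$ for $\NLU$, so that theorem does not apply directly.

The closest argument we know is Michelusi's analysis of over-the-air gradient descent~\cite{Mic}; see also~\cite{DCL}. It splits the error into the deviation from a noise-free trajectory, the error of that trajectory in tracking the minimizer of a time-varying penalized cost, and the distance of this minimizer from the target. It gives mean-square rates for iterates projected onto a bounded set. Our centering is the first part of that splitting. We need neither the moving minimizer nor the projection, and we also obtain almost sure convergence. The remaining ingredients are known as well. A second-moment recursion for contractions with state-dependent noise appears in~\cite{LM}. Lemma~\ref{lem:scalar} and the supermartingale in Step~(III) are standard in stochastic approximation \cite{RS}, \cite[Section~2.2]{Polyak}, and Fatou's lemma is used in the same way in \cite[Lemma~4]{KM}. The contribution here is to show that these elementary steps give the whole theorem.

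The rest of this section fixes notation. Section~\ref{sec:nlu} states the problem and the theorems and gives the proof, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:scalar} proves a lemma on real sequences. Appendix~\ref{app:inverse}, which the proof does not use, comments on the map that recovers the estimates.

\subsection{Notation}

\textbf{Preliminaries}: We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for an identity matrix, $\mathbf{1}_N$ for the all-ones vector, and $\otimes$ for the Kronecker product. The true parameter $\theta^*$ is an arbitrary point of an open set $\mathcal{U}\subset\R^M$, and $\mathbb{P}$ and $\E$ refer to it. Estimates are \emph{consistent} if they converge to $\theta^*$ almost surely (a.s.), and \emph{asymptotically unbiased} if their expectations converge to $\theta^*$.

\textbf{Graphs}: At time $i$ the $N$ sensors form a simple undirected graph with neighborhoods $\Omega_n(i)$. Its Laplacian $L(i)$ is given by $(L(i)u)_n=\sum_{l\in\Omega_n(i)}(u_n-u_l)$. It is symmetric positive semidefinite, and $L(i)\mathbf{1}_N=\mathbf{0}$. The second smallest eigenvalue of a symmetric matrix is denoted by $\lambda_2(\cdot)$.

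\textbf{Dithered quantization}: The quantizer $\mathbf{q}$ rounds each coordinate to the nearest multiple of $\Delta>0$. Let $\nu$ be uniform on $[-\Delta/2,\Delta/2)$ and let $t=(k+p)\Delta$, with $k$ an integer and $0\le p<1$. Then $\mathbf{q}(t+\nu)$ equals $(k+1)\Delta$ with probability $p$, and $k\Delta$ otherwise. Hence
\begin{equation}
\label{eq:dither}
\E[\mathbf{q}(t+\nu)]=t,\qquad |\mathbf{q}(t+\nu)-t|\le\Delta,\qquad \forall t\in\R .
\end{equation}

\section{Separably Estimable Models: Algorithm $\NLU$}
\label{sec:nlu}

Section~\ref{sec:form} describes the model and the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them.

\subsection{Problem Formulation and Assumptions}
\label{sec:form}

\begin{itemize}
\item \textbf{(E.1) Separably Estimable Model}: Sensor $n$ observes $\mathbf{z}_n(i)$, whose law does not depend on $i$. The collections $\mathbf{z}(i)=(\mathbf{z}_1(i),\dots,\mathbf{z}_N(i))$ are independent over time; dependence across sensors is allowed. There are $\R^{\oM}$-valued functions $g_n$ with $\E_\theta\|g_n(\mathbf{z}_n(i))\|^2<\infty$ for $\theta\in\mathcal{U}$, such that
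\[
h(\theta)=\frac1N\sum_{n=1}^N\E_\theta\left[g_n(\mathbf{z}_n(i))\right]
\]
is continuous and one-to-one on $\mathcal{U}$.

\item \textbf{(E.2) Random Links}: The Laplacians $L(i)$ are i.i.d., and their mean $\overline{L}$ satisfies $\lambda_2(\overline{L})>0$.

\item \textbf{(E.3) Dither and Independence}: The dithers $\nu_{nl}(i)$ are i.i.d.\ and uniform on $[-\Delta/2,\Delta/2)^{\oM}$. The sequences of observations, Laplacians, and dithers are mutually independent.

\item \textbf{(E.4) Weights}: The deterministic weights $\alpha(i),\beta(i)>0$ satisfy
\[
\sum_{i}\alpha(i)=\infty,\qquad \sum_i\beta^2(i)<\infty,\qquad \frac{\alpha(i)}{\beta(i)}\to0,\qquad \frac{\beta^2(i)}{\alpha(i)}\to0 .
\]
\end{itemize}

\textbf{Algorithm $\NLU$}: From a deterministic initial state $\tx_n(0)\in\R^{\oM}$, sensor $n$ computes
\begin{equation}
\label{eq:nlu}
\tx_n(i+1)=\tx_n(i)-\beta(i)\sum_{l\in\Omega_n(i)}\left[\tx_n(i)-\mathbf{q}\big(\tx_l(i)+\nu_{nl}(i)\big)\right]-\alpha(i)\left[\tx_n(i)-g_n(\mathbf{z}_n(i))\right].
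\end{equation}
Its estimate of $\theta^*$ is $\mathbf{x}_n(i)=h^{-1}(\tx_n(i))$. Here $h^{-1}$ is the inverse of $h$, extended measurably to $\R^{\oM}$ and continuous at the points of $h(\mathcal{U})$. This continuity is part of the setting of \cite[Remark~12(ii) and Section~IV]{KMR}; see Appendix~\ref{app:inverse}.

\subsection{Algorithm $\NLU$: Main Results}
\label{sec:main}

The first theorem concerns the transformed states, and the second concerns the estimates.

\begin{theorem}[$\NLU$: Convergence in the transformed domain]
\label{thm:tilde}
Under \textbf{(E.1)--(E.4)}, for every sensor $n$,
\[
\mathbb{P}\left[\lim_{i\to\infty}\tx_n(i)=h(\theta^*)\right]=1,\qquad
\lim_{i\to\infty}\E\|\tx_n(i)-h(\theta^*)\|^2=0,\qquad
\lim_{i\to\infty}\E[\tx_n(i)]=h(\theta^*).
\]
\end{theorem}

\begin{theorem}[$\NLU$: Consistency and asymptotic unbiasedness]
\label{thm:est}
Under \textbf{(E.1)--(E.4)}, the estimates $\mathbf{x}_n(i)$ are consistent at every sensor. If $h^{-1}$ is Lipschitz, they are also asymptotically unbiased.
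\end{theorem}

\begin{remark}
These statements contain Theorems~21 and~22 of~\cite{KMR}, which have the same model and conclusions under stronger moment and weight conditions. Assumption~(D.3) there gives the network average of the $g_n(\mathbf{z}_n(i))$ a second moment, and (D.4) gives the deviations from that average a moment of order $2+\epsilon_1$. Together they imply the moment condition in \textbf{(E.1)}. Assumption~(D.5) prescribes
\[
\alpha(i)=\frac{a}{(i+1)^{\tau_1}},\quad \beta(i)=\frac{b}{(i+1)^{\tau_2}},\qquad
\frac12<\tau_1,\tau_2\le1,\quad \tau_2+\frac1{2+\epsilon_1}<\tau_1<2\tau_2 ,
\]
with $a,b>0$. Weights of this form satisfy \textbf{(E.4)} whenever $1/2<\tau_2<\tau_1\le1$.
\end{remark}

\subsection{Convergence of $\NLU$: Proofs of Theorems~\ref{thm:tilde} and~\ref{thm:est}}
\label{sec:proof}

We use the following fact twice. Its proof is in Appendix~\ref{app:scalar}.

\begin{lemma}
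\label{lem:scalar}
Let $r(i)>0$, $r(i)\to0$, and $\sum_i r(i)=\infty$. If $u(i)\ge0$ and $u(i+1)\le(1-r(i))u(i)+o(r(i))$ for all large $i$, then $u(i)\to0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tilde}]
Let $\tx(i)$, $J(i)$, and $\mathbf{w}(i)$ be the vectors in $\R^{N\oM}$ whose $n$-th blocks are, respectively,
\[
\tx_n(i),\qquad g_n(\mathbf{z}_n(i)),\qquad \sum_{l\in\Omega_n(i)}\left[\mathbf{q}\big(\tx_l(i)+\nu_{nl}(i)\big)-\tx_l(i)\right].
\]
Put $\mm=\E[J(i)]$, $\Lambda=\overline{L}\otimes I$, and $P=\frac1N\mathbf{1}_N\mathbf{1}_N^T\otimes I$. By \textbf{(E.2)}, $P$ is the orthogonal projector onto the kernel of the positive semidefinite matrix $\Lambda$. The desired limit of $\tx(i)$ is $P\mm=\mathbf{1}_N\otimes h(\theta^*)$. The update~\eqref{eq:nlu} reads
\begin{equation}
\label{eq:affine}
\tx(i+1)=A(i)\tx(i)+\alpha(i)\mm+\beta(i)\xi(i),
\end{equation}
where
\[
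A(i)=(1-\alpha(i))I-\beta(i)\Lambda,\qquad
\xi(i)=\frac{\alpha(i)}{\beta(i)}\big(J(i)-\mm\big)-\big((L(i)-\overline{L})\otimes I\big)\tx(i)+\mathbf{w}(i).
\]
Let $\F_i$ be generated by the observations, links, and dithers before time $i$, so that $\tx(i)$ is $\F_i$-measurable. The first two terms of $\xi(i)$ have conditional mean zero, because $J(i)$ and $L(i)$ are independent of $\F_i$. So does the third, by~\eqref{eq:dither} applied conditionally on $\F_i$ and $L(i)$. Moreover, $\alpha(i)/\beta(i)$, $L(i)$, and $\mathbf{w}(i)$ are bounded by constants, and $\E\|J(i)\|^2$ is finite and independent of $i$. Thus each $\tx(i)$ is square integrable, by induction, and for a constant $c_1$,
\begin{equation}
\label{eq:noise}
\E[\xi(i)\mid\F_i]=\mathbf{0},\qquad \E\left[\|\xi(i)\|^2\mid\F_i\right]\le c_1\left(1+\|\tx(i)\|^2\right).
\end{equation}

\textbf{(I) The mean.} Let $\ee(i)=\E[\tx(i)]-P\mm$. Taking expectations in~\eqref{eq:affine} and using $\Lambda P=0$ gives $\ee(i+1)=A(i)\ee(i)+\alpha(i)(\mm-P\mm)$. Let $\vv$ be an eigenvector of $\Lambda$ with eigenvalue $\lambda\ge0$, and set $r(i)=\alpha(i)+\lambda\beta(i)$. Then
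\[
\vv^T\ee(i+1)=(1-r(i))\,\vv^T\ee(i)+\alpha(i)\,\vv^T(\mm-P\mm).
\]
If $\lambda=0$, then $P\vv=\vv$ and the last term vanishes. If $\lambda>0$, the last term is $o(r(i))$, because $\alpha(i)/\beta(i)\to0$. In both cases Lemma~\ref{lem:scalar} gives $|\vv^T\ee(i)|\to0$. The eigenvectors span $\R^{N\oM}$, so
\begin{equation}
\label{eq:mean}
\E[\tx(i)]\to P\mm .
\end{equation}

\textbf{(II) The variance.} Let $\yy(i)=\tx(i)-\E[\tx(i)]$, so that $\yy(i+1)=A(i)\yy(i)+\beta(i)\xi(i)$. The means are bounded by~\eqref{eq:mean}, so the bound in~\eqref{eq:noise} is at most $c_2(1+\|\yy(i)\|^2)$ for a constant $c_2$. By \textbf{(E.4)} there is a deterministic $i_0$ such that, for $i\ge i_0$, the symmetric matrix $A(i)$ has its eigenvalues in $[0,1-\alpha(i)]$ and $\alpha^2(i)+c_2\beta^2(i)\le\alpha(i)$. For such $i$, since the cross term vanishes by~\eqref{eq:noise},
\begin{align}
\E\left[\|\yy(i+1)\|^2\mid\F_i\right]
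&\le(1-\alpha(i))^2\|\yy(i)\|^2+c_2\beta^2(i)\left(1+\|\yy(i)\|^2\right)\nonumber\\
&\le(1-\alpha(i))\|\yy(i)\|^2+c_2\beta^2(i).
\label{eq:drift}
\end{align}
Take expectations. Since $\beta^2(i)=o(\alpha(i))$, Lemma~\ref{lem:scalar} gives $\E\|\yy(i)\|^2\to0$.

\textbf{(III) The sample paths.} By~\eqref{eq:drift},
\[
V(i)=\|\yy(i)\|^2+c_2\sum_{k\ge i}\beta^2(k),\qquad i\ge i_0,
\]
is a nonnegative supermartingale. Every such process converges a.s.\ \cite[Chapter~11]{Williams}. By Step~(II), $\E[V(i)]\to0$, so the limit is zero by Fatou's lemma. Hence $\yy(i)\to\mathbf{0}$ both a.s.\ and in mean square. With~\eqref{eq:mean}, this proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:est}]
Since $h^{-1}$ is continuous at $h(\theta^*)$, Theorem~\ref{thm:tilde} gives $\mathbf{x}_n(i)\to\theta^*$ a.s. If $h^{-1}$ has Lipschitz constant $K$, then
\[
\|\E[\mathbf{x}_n(i)]-\theta^*\|^2\le\E\|\mathbf{x}_n(i)-\theta^*\|^2\le K^2\,\E\|\tx_n(i)-h(\theta^*)\|^2\to0,
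\]
which is the second claim.
\end{IEEEproof}

\begin{remark}
The exponents may be arbitrarily close, but in general they may not be equal. Suppose $\tau_1=\tau_2\in(1/2,1]$, so that $\alpha(i)=\rho\beta(i)$ for a constant $\rho>0$. The vector $\mm_\rho=\rho(\rho I+\Lambda)^{-1}\mm$ satisfies $A(i)\mm_\rho+\alpha(i)\mm=\mm_\rho$. Step~(I), with $\mm_\rho$ in place of $P\mm$, then has no forcing term, and Steps~(II) and~(III) are unchanged. Thus $\tx(i)\to\mm_\rho$ a.s. This limit equals $P\mm$ only if $\mm=P\mm$, that is, only if the local means already agree.
\end{remark}

\section{Conclusion}
\label{sec:concl}

This paper derives the convergence of $\NLU$ from the recursion for its mean and the single inequality~\eqref{eq:drift}. The proof recovers all the conclusions of Theorems~21 and~22 of~\cite{KMR}, and shows that the extra moment and the moment-dependent gap between the exponents are unnecessary. The noise enters only through~\eqref{eq:noise}. The same proof therefore applies when quantization is replaced by any channel error with conditional mean zero and conditional second moment at most a constant multiple of $1+\|\tx(i)\|^2$.

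\appendices

\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

\begin{IEEEproof}
Fix $\epsilon>0$. There is a $j$ such that, for $i\ge j$, we have $r(i)\le1$ and $u(i+1)-\epsilon\le(1-r(i))(u(i)-\epsilon)$. Iterating,
\[
u(i)-\epsilon\le u(j)\prod_{k=j}^{i-1}(1-r(k))\le u(j)\exp\Big(-\sum_{k=j}^{i-1}r(k)\Big)\to0 .
\]
Hence $\limsup_i u(i)\le\epsilon$ for every $\epsilon>0$.
\end{IEEEproof}

\section{The Extended Inverse}
\label{app:inverse}

Remark~12(ii) of~\cite{KMR} takes $h(\mathcal{U})$ to be open and the inverse to be continuous on it. Every measurable extension is then continuous at the points of $h(\mathcal{U})$, which is all that the consistency proof uses. When $\oM=M$ both properties are automatic, because a continuous injection from an open subset of $\R^M$ into $\R^M$ is an open map (invariance of domain).

When $\oM>M$ the range need not be open, and the extension cannot be arbitrary. For example, let $\mathcal{U}=\R$, let $\mathbf{z}_n(i)$ be $(\theta^*,0)$ plus standard Gaussian noise in $\R^2$, and let $g_n$ be the identity. For $i\ge1$ the state $\tx_n(i)$ has a density, so it lies a.s.\ off the line $h(\mathcal{U})$. Extending the inverse by zero would give $\mathbf{x}_n(i)=0$ a.s., whatever $\theta^*$ is.

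A suitable extension exists whenever the inverse is continuous on $h(\mathcal{U})$, as assumed in \cite[Section~IV]{KMR}. In that case $h(\mathcal{U})$ is homeomorphic to $\mathcal{U}$. It is therefore locally compact, and so is relatively closed in some open set $O\subset\R^{\oM}$. By Tietze's theorem the inverse extends continuously to $O$, and we may set it to zero outside $O$.

\end{document}
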